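# Limits of the trace-class property for Polya-Gamma Gibbs samplers with a flat prior

Claude

*Autonomous unpublished manuscript*

**Abstract:** Choi and Román (2017) proved that the Polya-Gamma Gibbs sampler for one-way logistic analysis of variance is trace-class when the prior is flat and the posterior is proper. Under the same two assumptions, we determine how far this extends to blocked updates and to multinomial responses. For a binary response, consider a fixed cycle of Polya-Gamma updates along subspaces that span the parameter space. Its Markov operator is trace-class if every elementary direction of the design lies in one of the subspaces. Otherwise no power of it is compact. Hence $p$ scalar updates suffice in the one-way model with $p$ parameters, while at least $2^{p-3}$ are needed in the complete additive two-way model. With three or more categories, the baseline-category sampler never has a compact power. For one group and three categories, we show that its essential spectrum is an interval and identify the endpoint. Its burn-in from $(R,R)$ is linear in $R$, whereas for two categories the burn-in is at most logarithmic in the starting distance.

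**AMS 2000 subject classifications:** Primary 60J05; secondary 62F15, 47B10.

**Keywords and phrases:** Blocking, data augmentation algorithm, essential spectrum, multinomial logit model, Polya-Gamma distribution, trace-class operator.

## 1. Introduction

Let $Y_1,\dots,Y_N$ be independent binary responses, and suppose that the log odds of $\{Y_i=1\}$ equals $x_i^T\beta$. Here $x_i^T$ is the $i$th row of a known $N\times p$ matrix $X$, and $\beta\in\mathbb R^p$ is unknown. Given data $y$, put $\kappa_i=y_i-\frac12$. A flat prior on $\beta$ leads to the posterior density

$$\pi(\beta\,|\,y)\propto\prod_{i=1}^N\frac{\exp\{\kappa_ix_i^T\beta\}}{\cosh(x_i^T\beta/2)}\,. \tag{1}$$

The data augmentation (DA) algorithm of Polson, Scott and Windle (2013), abbreviated PS&W, samples from (1) by alternating between Polya-Gamma weights and a normal draw of $\beta$.

Choi and Román (2017) showed that the Markov operator of this algorithm is trace-class in the one-way analysis of variance (ANOVA) model, provided (1) is proper. Wang and Roy (2018) then obtained geometric ergodicity for every design with a proper posterior. Under a proper normal prior, the chain is uniformly ergodic (Choi and Hobert, 2013) and trace-class (Davis and Hobert, 2021; see also Chakraborty and Khare, 2019). The trace-class property is useful because it makes the spectrum discrete and allows the convergence rate to be estimated by simulation (Qin, Hobert and Khare, 2019).

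In the one-way model the coordinates of $\beta$ evolve independently. Choi and Román's theorem is therefore also a theorem about a sampler that updates *one coefficient at a time*. Updates of this kind avoid factorizing a $p\times p$ matrix, and PS&W's sampler for multinomial responses likewise proceeds one category at a time. In this article we find out when such samplers remain trace-class.

For a binary response, the answer depends only on the design and the blocks. Call $v\ne0$ an *elementary direction* if the rows of $X$ orthogonal to $v$ span a space of dimension $p-1$. Suppose that (1) is proper and that the sampler cycles through fixed subspaces, or blocks, which span $\mathbb R^p$. We prove that its operator is trace-class if each elementary direction belongs to a block, and that its essential spectral radius is positive otherwise. The case of a single block is the general-design statement that Choi and Román asked about, but our concern is with the lower bounds that follow for smaller blocks. The coordinatewise sampler is trace-class only when each row of $X$ has at most one nonzero entry, as in the one-way model. In a complete additive two-way layout, compactness requires exponentially many scalar updates per iteration, however their directions are chosen.

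For three or more response categories, we prove that the flat-prior version of PS&W's multinomial sampler has positive essential spectral radius for *every* data set with a proper posterior. Three observations are enough to see the failure: with an intercept and one observation in each of three categories, the spectrum contains all of $[0,\pi^2/16]$. The blocked and multinomial chains are nevertheless all geometrically ergodic.

The closest earlier result on blocking that we know is that of Rajaratnam, Sparks, Khare and Zhang (2019). They show that a two-block sampler for the Bayesian lasso is trace-class while the three-block sampler is not Hilbert-Schmidt. Mak and Hobert (2026) study which blockings inherit a spectral gap, a weaker property. Behind our negative results is a ray along which the chain moves like a random walk. Papaspiliopoulos and Roberts (2008) found such tail behavior for Gibbs samplers in linear hierarchical models.

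Section 2 describes the samplers. The theorems are stated and proved in Section 3, and Section 4 comments on their scope. Three shorter proofs are in the Appendix.

## 2. Blocked and multinomial versions of Polson, Scott and Windle's algorithm

All priors below are flat, and all posteriors are assumed proper. We write $\Pi$ for the posterior distribution. The letters $c$ and $C$ denote positive constants that may depend on the data and the blocks and may change from line to line.

For $z\in\mathbb R$, the $\mathrm{PG}(1,z)$ distribution has density $\cosh(z/2)e^{-z^2w/2}g(w)$ on $(0,\infty)$, where $g$ is the $\mathrm{PG}(1,0)$ density. PS&W show that it is the law of

$$W=\sum_{k\ge1}\frac{E_k}{a_k}\,,\qquad a_k=\frac{\pi^2(2k-1)^2+z^2}{2}\,, \tag{2}$$

where the $E_k$ are independent standard exponentials, and that $\mathrm EW=\tanh(z/2)/(2z)$.

The density (1) is at least a constant multiple of $e^{-h(\beta)}$, where

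$$h(v)=\sum_{i=1}^N\Big(\tfrac12|x_i^Tv|-\kappa_ix_i^Tv\Big)\ge0\,.$$

The function $h$ is Lipschitz and positively homogeneous. If it vanished at some $v\neq0$, then (1) would be bounded below on a tube around a ray. Propriety therefore implies

$$h(v)>0\quad\text{for all }v\ne0\,, \tag{3}$$

and in particular $X$ has rank $p$.

We treat two samplers together. Each has a parameter space $\mathbb R^D$ and nonzero subspaces $V_1,\dots,V_B$ with $V_1+\dots+V_B=\mathbb R^D$. Attached to $V_b$ are a vector $\kappa^b\in\mathbb R^N$, a Lipschitz map $\psi^b:\mathbb R^D\to\mathbb R^N$, and an injective linear map $X^b:V_b\to\mathbb R^N$.

*The blocked binary sampler.* Here $D=p$, and the $V_b$ are arbitrary subspaces spanning $\mathbb R^p$. They may overlap and need not be coordinate subspaces. We take $\kappa^b=\kappa$, $\psi^b(\beta)=X\beta$ and $X^b\Delta=X\Delta$.

*The multinomial sampler.* Here $Y_i\in\{0,\dots,J\}$ with $J\ge2$, and $\Pr(Y_i=j)$ is proportional to $\exp\{x_i^T\beta_j\}$, where $\beta_0=0$. The parameter is $\beta=(\beta_1,\dots,\beta_J)$, so $D=pJ$. Propriety again forces $X$ to have rank $p$. Following Holmes and Held (2006) and the supplement to PS&W, we take $B=J$ and let $V_b$ be the copy of $\mathbb R^p$ that carries $\beta_b$. We let $X^b$ act on it as $X$, and set

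$$\kappa_i^b=I_{\{b\}}(y_i)-\tfrac12\,,\qquad \psi_i^b(\beta)=x_i^T\beta_b-\log\sum_{0\le j\le J,\ j\ne b}e^{x_i^T\beta_j}\,.$$

In both cases $\psi^b(\beta+\Delta)=\psi^b(\beta)+X^b\Delta$ for $\Delta\in V_b$. On each coset of $V_b$, the posterior density is proportional to $\prod_i e^{\kappa_i^b\psi_i^b}/\cosh(\psi_i^b/2)$. Applying one step of PS&W's algorithm to each of these conditional distributions gives the following chain, which preserves $\Pi$.

---

Iteration $m+1$. Put $\theta_0=\beta^{(m)}$, and for $b=1,\dots,B$ do the following.

1. Generate independent weights $w_i^b\sim\mathrm{PG}(1,\psi_i^b(\theta_{b-1}))$, and put $\Omega_b=\mathrm{diag}(w^b_1,\dots,w^b_N)$.
2. Put $\theta_b=\theta_{b-1}+\Delta_b$, where $\Delta_b$ has the normal density on $V_b$ proportional to
$$\exp\Big\{\big(\kappa^b-\Omega_b\psi^b(\theta_{b-1})\big)^TX^b\Delta-\tfrac12\big|\Omega_b^{1/2}X^b\Delta\big|^2\Big\}. \tag{4}$$

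Return $\beta^{(m+1)}=\theta_B$.

---

In the binary case, every step is a Gibbs update for the one augmented density

$$\pi(\beta,w\,|\,y)\propto\prod_{i=1}^N\exp\{\kappa_ix_i^T\beta-w_i(x_i^T\beta)^2/2\}\,g(w_i)\,. \tag{5}$$

In that case we also allow Step 1 to be replaced by $w^b=w^{b-1}$ for any fixed set of indices $b\ge2$. This includes the sampler that draws the weights only once per iteration.

It helps to standardize Step 2. Let $Q_b$ be the orthogonal projection of $\mathbb R^N$ onto $U_b=\Omega_b^{1/2}X^bV_b$, and define

$$Z_b^-=Q_b\big(\Omega_b^{1/2}\psi^b(\theta_{b-1})-\Omega_b^{-1/2}\kappa^b\big),\qquad Z_b^+=Q_b\big(\Omega_b^{1/2}\psi^b(\theta_b)-\Omega_b^{-1/2}\kappa^b\big).$$

Then

$$Z_b^+-Z_b^-=\Omega_b^{1/2}X^b\Delta_b\,, \tag{6}$$

and the exponent in (4) equals $(|Z_b^-|^2-|Z_b^+|^2)/2$. Thus, given all earlier draws, $Z_b^+$ is standard normal on $U_b$. The density of $\Delta_b$ is $\exp\{-|Z_b^+|^2/2\}$ times a function of $w^b$ alone.

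Finally, we fix linear maps $L_b:\mathbb R^D\to V_b$ whose sum is the identity.

## 3. Main results

The Markov operator $Kf(\beta)=\mathrm E[f(\theta_B)\,|\,\theta_0=\beta]$ is a contraction on $L^2(\Pi)$. It need not be self-adjoint, so we work with its singular values $s_k(K)=\inf\{\|K-T\|:\operatorname{rank}T<k\}$. It is *trace-class* if they are summable.

The *essential norm* $\|K\|_e$ is the distance from $K$ to the compact operators. The *essential spectrum* $\sigma_e(K)$ is the set of $\lambda$ for which $K-\lambda$ is not invertible modulo compact operators. Its radius is

$$r_e(K)=\lim_{m\to\infty}\|K^m\|_e^{1/m}.$$

If $r_e(K)>0$, then no power of $K$ is compact.

Recall that $v\ne0$ is elementary if $\{x_i:x_i^Tv=0\}$ spans a space of dimension $p-1$. Up to scale there are finitely many such directions.

**Theorem 1.** *Consider the blocked binary sampler, with a flat prior and a proper posterior.*

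*(a) If some elementary direction lies in none of $V_1,\dots,V_B$, then $r_e(K)>0$.*

*(b) If every elementary direction lies in some $V_b$, then $s_k(K)\le C\exp\{-ck^{1/(2p)}\}$, and so $K$ is trace-class.*

In the one-way model, parametrized by the group logits, the elementary directions are the $p$ coordinate axes. Other designs can have many more, as the next result shows. Its proof is in the Appendix.

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold.*

*(a) If the blocks are given by a partition of the coordinates, then $K$ is trace-class if and only if the nonzero entries of each row of $X$ fall within one block.*

*(b) Suppose that any $p$ rows of $X$ are linearly independent and that all blocks have dimension at most $d<p$. If some power of $K$ is compact, then $B\ge\{N/(p-1)\}^{p-d}$. There are $\binom N{p-d}$ blocks of dimension $d$ for which $K$ is trace-class.*

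*(c) Consider the additive two-way model with $a\ge2$ and $a'\ge2$ levels and no empty cell, so that $p=a+a'-1$. If all blocks have dimension at most $d$ and some power of $K$ is compact, then $B\ge2^{p-d-2}$.*

For multinomial responses there is no favorable design.

**Theorem 2.** *For the multinomial sampler with $J\ge2$, a flat prior and a proper posterior, $r_e(K)>0$.*

We can say more in the smallest multinomial ANOVA model. First consider one group of $n$ *binary* responses with $s$ successes, $0<s<n$. Its posterior density is

$$\pi_s(u)=\frac{\Gamma(n)}{\Gamma(s)\Gamma(n-s)}\,\frac{e^{su}}{(1+e^u)^n}\,.$$

Let $A_s$ be the operator of PS&W's chain for this problem, transferred to $L^2(\mathbb R)$ by the unitary map $f\mapsto f\sqrt{\pi_s}$. Like every DA operator, it is self-adjoint and positive semidefinite. It maps nonnegative functions to nonnegative functions and fixes $\sqrt{\pi_s}$. It is trace-class by Theorem 1 of Choi and Román (2017).

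For any of our chains, let $\tau(\beta)$ be the least $m$ with $\|K^m(\beta,\cdot)-\Pi\|_{\mathrm{TV}}\le1/4$.

**Theorem 3.** *Consider the flat-prior multinomial sampler with $J=2$, $p=1$ and all $x_i=1$. Let the category counts be $n_0,n_1,n_2\ge1$, with total $n$.*

*(a) We have $\sigma_e(K)=[0,r]$, where $r$ is the spectral radius of $A_{n_1}A_{n_0+n_1}$. Moreover,*

$$\prod_{j=1}^2\frac{\Gamma(n_j+n_0/2)^2}{\Gamma(n_j)\,\Gamma(n_j+n_0)}\le r<1\,. \tag{7}$$

*(b) For all large $R$, we have $cR\le\tau\big((R,R)\big)\le CR$. By contrast, PS&W's chain for one binary group with $0<s<n$ satisfies $\tau(u)\le C\log(2+|u|)$.*

The left side of (7) equals $\pi^2/16$ when $n_0=n_1=n_2=1$. It tends to one when $n_0$ is fixed and $n_1,n_2\to\infty$. The essential spectral radius can also be close to one in the binary one-way model, if it is coded with an intercept. The following is proved in the Appendix.

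**Proposition 1.** *Consider the flat-prior one-way model with $q+1\ge3$ groups, each having one success and one failure, and with group logits $\eta_0,\dots,\eta_q$. Use as coordinates the intercept $\eta_0$ and the contrasts $\eta_j-\eta_0$. Update first the intercept and then all the contrasts, drawing new weights each time. Then*

$$r_e(K)\ge\Big(\frac{\pi}{2q}\cot\frac{\pi}{2q}\Big)^q=1-\frac{\pi^2}{12q}+O(q^{-2})\,.$$

The loss of compactness never destroys geometric ergodicity.

**Proposition 2.** *For either sampler of Section 2, with a flat prior and a proper posterior, the norm $\lambda$ of $K$ on mean-zero functions is less than one, and*
$$\|K^{m+1}(\beta,\cdot)-\Pi\|_{\mathrm{TV}}\le Ce^{C|\beta|}\lambda^m .$$

The proofs use three lemmas. The first is proved in the Appendix.

**Lemma 1.** *Let $W\sim\mathrm{PG}(1,z)$.*

*(a) We have $\mathrm E[(1+|z|)W]\le3/4$ and $\mathrm E\exp\{(1+|z|)W\}\le e^2$.*

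*(b) For each $\epsilon\in(0,1)$ and all sufficiently large $|z|$,*
$$\Pr\big(\big||z|W-\tfrac12\big|>\epsilon\big)\le2e^{-\epsilon^2|z|/32}.$$

The second lemma is the source of the lower bounds. An observation whose linear predictor stays bounded along a ray keeps a weight of order one, and enough such observations prevent a block from taking long steps.

**Lemma 2.** *Suppose that there are a nonzero $v\in\mathbb R^D$ and a set $F\subseteq\{1,\dots,N\}$ such that, for every $b$,*

*(i) $\sup_{t\ge0}|\psi_i^b(tv)|<\infty$ for all $i\in F$, and*

*(ii) the map $\Delta\mapsto\big((X^b\Delta)_i\big)_{i\in F}$ is injective on $V_b$.*

*Then $r_e(K)>0$.*

*Proof.* Take $|v|=1$, and let $O_t$ be the closed unit ball centered at $tv$. Start an iteration at $\beta\in O_t$, where $t\ge0$. All constants below are independent of $t$ and $\beta$. If

$$|\Delta_b-L_b(tv-\beta)|\le1/B \tag{8}$$

holds for every $b$, then $\theta_B\in O_t$. As long as (8) has held at all previous updates, the current state is within a bounded distance of $tv$. By (i) and the Lipschitz property, each weight with index $i\in F$ is then drawn with a parameter satisfying $|z|\le M$, for some constant $M$.

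Call a weight $w$ with index $i$ and parameter $z$ *good* if $1\le w\le2$ when $i\in F$, and if $(1+|z|)w\le1$ when $i\notin F$. The first event has probability at least $e^{-M^2}\int_1^2g>0$. The second has probability at least $1/4$, by Lemma 1(a) and Markov's inequality.

Suppose that all weights drawn so far are good and that (8) held before update $b$. Then $w_i^b\le2$ and $w_i^b|\psi_i^b(\theta_{b-1})|\le C$ for all $i$. This remains true for reused weights, since they were drawn within a bounded distance of $\theta_{b-1}$. So the linear coefficient in (4) is bounded. By (ii), the quadratic form in (4) has all its eigenvalues on $V_b$ in a fixed interval $[c,C]$. Hence (8) holds at update $b$ with conditional probability bounded away from zero.

Multiplying these bounds gives $\epsilon>0$ such that $K(\beta,O_t)\ge\epsilon$ for all $t\ge0$ and $\beta\in O_t$. Let $f_k$ be the indicator of $O_{3k}$, normalized in $L^2(\Pi)$. Then $K^mf_k\ge\epsilon^mf_k$. The $f_k$ are orthonormal, so their images under any compact operator tend to zero. Therefore $\|K^m\|_e\ge\epsilon^m$ for every $m$. □

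The third lemma shows that $K$ smooths at a scale that does not depend on the location. Its proof is a discrete-time coupling by change of measure, in the spirit of Arnaudon, Thalmaier and Wang (2006).

**Lemma 3.** *There are $\delta,C>0$ with the following property. For every bounded measurable $f$ and every $\beta\in\mathbb R^D$, the function $u\mapsto Kf(\beta+u)$ extends holomorphically to $\{u\in\mathbb C^D:|u|<\delta\}$, and its modulus there is at most $C\{K|f|^2(\beta)\}^{1/2}$.*

*Proof.* For real $u$, put $u_b=\sum_{k>b}L_ku$, so that $u_0=u$ and $u_B=0$. Replace each $\theta_b$ by $\theta_b+u_b$ and leave the weights unchanged. This turns an iteration started at $\beta$ into one started at $\beta+u$, with the same final state. It translates $\Delta_b$ by $-L_bu\in V_b$, so it preserves Lebesgue measure. Hence

$$Kf(\beta+u)=\mathrm E\big[f(\theta_B)\Lambda(u)\,\big|\,\theta_0=\beta\big], \tag{9}$$

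where the likelihood ratio $\Lambda(u)$ is a product of factors of two kinds. Each newly drawn weight $w=w_i^b$ contributes

$$\big\{\cosh(\zeta/2)+\tanh(z/2)\sinh(\zeta/2)\big\}\exp\{-(2z\zeta+\zeta^2)w/2\},$$

where $z=\psi_i^b(\theta_{b-1})$ and $\zeta=\psi_i^b(\theta_{b-1}+u_{b-1})-z$. Each normal draw contributes

$$\exp\{-\alpha^TZ_b^+-\alpha^T\alpha/2\},\qquad \alpha=Q_b\Omega_b^{1/2}\{\psi^b(\theta_b+u_b)-\psi^b(\theta_b)\}.$$

In the binary case, $\psi_i^b(\theta+u)-\psi_i^b(\theta)$ is a fixed linear form in $u$. In the multinomial case, it is a fixed linear form minus the logarithm of a convex combination of exponentials of fixed linear forms. In both cases it is holomorphic and bounded by $C|u|$ on a complex ball, and neither the ball nor $C$ depends on $\theta$.

For small $\delta$, it follows that $\Lambda$ is holomorphic on $\{|u|<\delta\}$. Using $|\alpha|^2\le C\delta^2\sum_iw_i^b$, we obtain

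$$|\Lambda(u)|\le e^{C\delta(1+T)},\qquad T=\sum_b|Z_b^+|^2+\sum(1+|z|)w\,,$$

where the last sum is over all weights drawn and $C$ does not depend on $\delta$. By Lemma 1(a) and successive conditioning, $\mathrm Ee^{T/4}$ is bounded uniformly in $\beta$. Choose $\delta$ with $2C\delta\le1/4$. The right side of (9) is then holomorphic by dominated convergence, and the Cauchy-Schwarz inequality gives the bound. □

*Proof of Theorem 1.* For (a), let $v$ be an elementary direction that lies in no block, and put $F=\{i:x_i^Tv=0\}$. Then $\psi_i^b(tv)=0$ for $i\in F$. The common null space of the rows in $F$ is the line through $v$, which meets each $V_b$ only at the origin. So Lemma 2 applies.

For (b), the main task is to show that, for all large $R$,

$$\big\|I_{\{|\beta|>R\}}K\big\|\le Ce^{-cR}. \tag{10}$$

We will see that an iteration started far from the origin must contain a draw that is unlikely either forward or backward in time. Lemma 3 then takes care of the region $|\beta|\le R$.

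Say that $v$ *conforms* to $\beta$ if $(x_i^Tv)(x_i^T\beta)>0$ whenever $x_i^Tv\ne0$. The vectors conforming to $\beta$ form a pointed polyhedral cone that contains $\beta$. An extreme ray of this cone satisfies $p-1$ independent equations $x_i^Tv=0$, so it is elementary. By Carathéodory's theorem,

$$\text{every }\beta\ne0\text{ is a sum of at most }p\text{ elementary directions conforming to }\beta. \tag{11}$$

This is the conformal decomposition of Rockafellar (1969). Let $p\gamma$ be the least nonzero value of $|x_i^Tv|$ over all $i$ and all elementary unit vectors $v$. Suppose $|\beta|>R$, and normalize the longest term in (11). We obtain an elementary unit vector $v$, conforming to $\beta$, such that

$$|x_i^T\beta|\ge\gamma R\quad\text{for all }i\in S:=\{i:x_i^Tv\ne0\}. \tag{12}$$

Now let $\theta_0\sim\Pi$, and let $\epsilon\in(0,1/4]$ be a small constant, to be chosen independently of $R$. Define two events.

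- $\mathcal B_+$ occurs if $\max_b|Z_b^+|>\epsilon\sqrt R$, or if some weight $w$ drawn with a parameter $|z|\ge\gamma R/2$ has $\big||z|w-\frac12\big|>\epsilon$.
- $\mathcal B_-$ occurs if $\max_b|Z_b^-|>\epsilon\sqrt R$.

We claim that, for large $R$ and with constants depending on $\epsilon$,

$$\Pr(\mathcal B_+\,|\,\theta_0)\le Ce^{-cR},\qquad \Pr(\mathcal B_-\,|\,\theta_B)\le Ce^{-cR}. \tag{13}$$

The first bound follows from Lemma 1(b) and the normality of $Z_b^+$. For the second, note that $(\theta_{b-1},w^b)$ has the density (5). Given $w^b$ and the coset $\theta_{b-1}+V_b$, the states $\theta_{b-1}$ and $\theta_b$ are therefore independent and identically distributed. So $Z_b^-$ is standard normal on $U_b$ given $(\theta_b,w^b)$. The rest of the iteration depends on the past only through this pair. Hence $|Z_b^-|^2$ is chi-squared and independent of $\theta_B$, which proves (13).

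We next show that, for small $\epsilon$,

$$\{|\theta_0|>R\}\subseteq\mathcal B_+\cup\mathcal B_-\,. \tag{14}$$

Suppose that $|\theta_0|>R$ and that neither event occurs. Choose $v$ and $S$ as in (12) for $\beta=\theta_0$, and write $\eta_i^b=x_i^T\theta_b$. Put $C_1=2\sqrt{6/\gamma}$, and require $BC_1\epsilon\le1/2$. We prove by induction on $b$ that

$$|\eta_i^b/\eta_i^0-1|\le bC_1\epsilon\quad\text{for all }i\in S. \tag{15}$$

Assume (15) for all indices below $b$, and let $i\in S$. The weight $w_i^b$ was drawn with parameter $z=\eta_i^k$ for some $k<b$. Thus $|z|/|\eta_i^0|\in[\frac12,\frac32]$, and $|z|\ge\gamma R/2$. Since $\mathcal B_+$ fails, $|z|w_i^b\in[\frac14,\frac34]$, and so

$$\tfrac16\le w_i^b|\eta_i^0|\le\tfrac32\,. \tag{16}$$

Now (6), (16) and (12) give

$$|\eta_i^b-\eta_i^{b-1}|\le\frac{|Z_b^+-Z_b^-|}{(w_i^b)^{1/2}}\le2\epsilon\big(6R|\eta_i^0|\big)^{1/2}\le C_1\epsilon|\eta_i^0|\,,$$

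which completes the induction.

It follows from (15) that, for $i\in S$ and every $b$, the number $\eta_i^{b-1}$ has the sign of $x_i^Tv$ and $w_i^b|\eta_i^{b-1}|=\frac12+O(\epsilon)$. Here and in the next display, the implied constants depend on neither $R$ nor $\epsilon$.

By hypothesis, $v\in V_b$ for some $b$. For this $b$, the vector $\xi=\Omega_b^{1/2}Xv$ lies in $U_b$, so

$$\xi^TZ_b^-=\sum_{i\in S}x_i^Tv\,\big(w_i^b\eta_i^{b-1}-\kappa_i\big)=h(v)+O(\epsilon)\,.$$

On the other hand, (12) and (16) give $|\xi|^2\le3|Xv|^2/(2\gamma R)$. Since $\mathcal B_-$ fails, $\xi^TZ_b^-=O(\epsilon)$. Thus $h(v)=O(\epsilon)$. By (3), $h$ is bounded away from zero on the unit sphere, so this is impossible for small $\epsilon$. We fix such an $\epsilon$, and (14) follows.

For $f,\phi\in L^2(\Pi)$, we combine (13), (14) and the Cauchy-Schwarz inequality to get

$$\begin{aligned}\big|\langle\phi,I_{\{|\beta|>R\}}Kf\rangle\big|&\le\big(\mathrm E[|\phi(\theta_0)|^2;\mathcal B_+]\big)^{1/2}\|f\|+\|\phi\|\big(\mathrm E[|f(\theta_B)|^2;\mathcal B_-]\big)^{1/2}\\&\le Ce^{-cR}\|\phi\|\,\|f\|\,.\end{aligned}$$

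This proves (10).

Finally, let $R$ be a large integer, and cover $\{|\beta|\le R\}$ by at most $CR^p$ disjoint cubes of diameter $\delta/4$. For bounded $f$, define $T_Rf$ on each cube as the Taylor polynomial of $Kf$ about the center, of total degree less than $R$. Set $T_Rf=0$ off the cubes.

A point $\beta$ in a cube is within $\delta/8$ of the center. By Lemma 3 applied at $\beta$, the extension of $Kf$ to the complex ball of radius $\delta/2$ about the center is bounded by $C\{K|f|^2(\beta)\}^{1/2}$. Cauchy's estimates on the complex line through the center and $\beta$ give

$$|Kf(\beta)-T_Rf(\beta)|\le C4^{-R}\{K|f|^2(\beta)\}^{1/2}.$$

Square this, integrate against $\Pi$, and use (10) off the cubes. The result is $\|Kf-T_Rf\|\le Ce^{-cR}\|f\|$. Hence $T_R$ extends to a bounded operator on $L^2(\Pi)$ satisfying the same inequality. Its rank is at most $CR^{2p}$, and (b) follows. □

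**Remark 1.** The failure in Theorem 1(a) can occur even when the exact Gibbs sampler with the same blocks is compact. Let the rows $(1,0)$ and $(0,1)$ occur four times each and the row $(1,1)$ twice, with half of the responses at each row equal to one. The posterior density is within constant factors of $\exp\{-2|\beta_1|-2|\beta_2|-|\beta_1+\beta_2|\}$, so its $j$th marginal is at least $ce^{-3|\beta_j|}$. The squared density divided by the product of the marginals is therefore integrable, which makes the exact coordinatewise Gibbs operator Hilbert-Schmidt. By Theorem 1, the unblocked Polya-Gamma sampler is trace-class. The coordinatewise Polya-Gamma sampler misses the elementary direction $(1,-1)$ and has no compact power.

*Proof of Theorem 2.* Let $F$ index $p$ linearly independent rows of $X$, so that condition (ii) of Lemma 2 holds. Choose $v_0\in\mathbb R^p$ with $x_i^Tv_0=1$ for all $i\in F$, and put $v=(v_0,\dots,v_0)$. For $i\in F$ and $t\ge0$,

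$$\psi_i^b(tv)=t-\log\{1+(J-1)e^t\}\in[-\log J,\,0]\,,$$

because $J\ge2$. So condition (i) holds as well. □

*Proof of Proposition 2.* Let $f$ be real and bounded, with mean zero. Apply Lemma 3 to $f$ minus the constant $Kf(\beta)$. Cauchy's estimate gives

$$|\nabla Kf(\beta)|^2\le C\big\{Kf^2(\beta)-(Kf(\beta))^2\big\}.$$

The posterior is log-concave. Every log-concave probability measure on $\mathbb R^D$ satisfies a Poincaré inequality $\mathrm{Var}(\phi)\le C\,\mathrm E|\nabla\phi|^2$ for smooth $\phi$ (Bobkov, 1999). Hence $\|Kf\|^2\le C(\|f\|^2-\|Kf\|^2)$, and $\lambda^2\le C/(1+C)<1$.

Suppose also that $|f|\le1$. By Lemma 3, $|K^{m+1}f(\beta)|^2\le C\,K|K^mf|^2(\beta')$ whenever $|\beta'-\beta|<\delta$. Integrating over such $\beta'$ gives

$$|K^{m+1}f(\beta)|^2\;\Pi\{\beta':|\beta'-\beta|<\delta\}\le C\lambda^{2m}.$$

The log posterior density is Lipschitz, so the probability on the left is at least $ce^{-C|\beta|}$. Taking $f$ to be a centered indicator completes the proof. □

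*Proof of Theorem 3.* For (a), we compare $K$ with its limit under translation along the diagonal. This is a standard way of locating essential spectra; see, for example, Last and Simon (2006).

Put $\ell(x)=\log(1+e^x)$. Given $\beta_2$, the variable $\beta_1-\ell(\beta_2)$ has posterior density $\pi_{n_1}$, and the first update moves it by PS&W's binary chain. The second update is analogous. The unitary map $f\mapsto f\sqrt{\pi(\cdot\,|\,y)}$ therefore carries $K$ to $G_1^2G_2^2$ on $L^2(\mathbb R^2)$, where

- $G_1$ acts, for each fixed $\beta_2$, as $A_{n_1}^{1/2}$ in the variable $\beta_1-\ell(\beta_2)$;
- $G_2$ acts, for each fixed $\beta_1$, as $A_{n_2}^{1/2}$ in the variable $\beta_2-\ell(\beta_1)$.

In any unital algebra, $ab$ and $ba$ have the same nonzero spectrum. So $K$ and the positive operator $H=G_1G_2^2G_1$ have the same nonzero essential spectrum. Since $\sigma_e(K)$ is closed, it suffices to prove (7) and that $\sigma_e(H)=[0,r]$.

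Define $\hat G_1,\hat G_2$ and $\hat H$ in the same way, with $\ell(x)$ replaced by $x$. We first compute the spectrum of $\hat H$. Put $A=A_{n_1}$ and $A'=A_{n-n_2}=A_{n_0+n_1}$, and note that the reflection $u\mapsto-u$ conjugates $A_{n_2}$ to $A'$. In the coordinates $u=\beta_1-\beta_2$ and $t=\beta_2$, the operator $\hat G_1^2$ acts as $A$ in $u$, while

$$\hat G_2^2\phi(u,t)=\int A'(u,u')\,\phi(u',t+u-u')\,du'.$$

Let $M_\omega$ denote multiplication by $e^{\mathrm i\omega u}$. The Fourier transform in $t$ turns $\hat H$ into the direct integral over $\omega\in\mathbb R$ of the positive operators

$$\hat H_\omega=A^{1/2}M_\omega A'M_{-\omega}A^{1/2}.$$

They depend continuously on $\omega$ in norm, because $A'$ is compact. Put $\rho(\omega)=\|\hat H_\omega\|=\|A^{1/2}M_\omega A'^{1/2}\|^2$. This is also the spectral radius of $AM_\omega A'M_{-\omega}$. The pointwise inequality

$$\big|(AM_\omega A'M_{-\omega})^m\phi\big|\le(AA')^m|\phi|$$

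shows that $\rho(\omega)\le\rho(0)=r$. As $\omega\to\infty$, we have $M_\omega\to0$ weakly by the Riemann-Lebesgue lemma. Since $A^{1/2}$ and $A'^{1/2}$ are compact, $\rho(\omega)\to0$. The spectrum of $\hat H$ lies in $[0,r]$ and contains every value of the continuous function $\rho$. It therefore equals $[0,r]$.

Let $\mathcal T_t$ translate functions by $(t,t)$. As $t\to\infty$, we have $\ell(x+t)-t\to x$, so $\mathcal T_{-t}G_j\mathcal T_t\to\hat G_j$ strongly by dominated convergence. For any unit vector $\phi$ and any $\mu$, it follows that

$$\|(H-\mu)\mathcal T_t\phi\|\to\|(\hat H-\mu)\phi\|,$$

while $\mathcal T_t\phi\to0$ weakly. If $\mu\in[0,r]$, the limit can be made arbitrarily small by the choice of $\phi$. Weyl's criterion gives $[0,r]\subseteq\sigma_e(H)$.

For the reverse inclusion, let $\chi_j$ be multiplication by the indicator of $\{\beta_j>R\}$. We claim that $G_1(1-\chi_1\chi_2)G_2$ is compact. By approximation in norm, we may replace the compact operators $A_{n_j}^{1/2}$ by integral operators with bounded kernels $k_j$ supported in some square $[-M,M]^2$. The operator in question then has kernel

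$$k_1\big(\beta_1-\ell(\beta_2),\,\beta_1'-\ell(\beta_2)\big)\;I_{\{\min(\beta_1',\beta_2)\le R\}}\;k_2\big(\beta_2-\ell(\beta_1'),\,\beta_2'-\ell(\beta_1')\big).$$

On its support, $\beta_1'$ and $\beta_2$ are both at least $-M$, because $\ell\ge0$. One of them is at most $R$, so the other is at most $\ell(R)+M$. Then $\beta_1$ and $\beta_2'$ are bounded too. A bounded kernel with bounded support is Hilbert-Schmidt, which proves the claim.

For $x>R$ we have $0\le\ell(x)-x\le e^{-R}$. Conjugating a compact operator by a translation is continuous in norm, so $\|(G_1-\hat G_1)\chi_2\|$ and $\|\chi_1(G_2-\hat G_2)\|$ tend to zero as $R\to\infty$. Also, $\chi_2$ commutes with $\hat G_1$, and $\chi_1$ commutes with $\hat G_2$. Hence

$$\|G_1G_2\|_e\le\|G_1\chi_2\chi_1G_2\|\le\|\chi_2\hat G_1\hat G_2\chi_1\|+o(1)\le\sqrt r+o(1)\,.$$

Thus $\|H\|_e=\|G_1G_2\|_e^2\le r$, and $\sigma_e(H)=[0,r]$.

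The unit vectors $\sqrt{\pi_{n_1}}$ and $\sqrt{\pi_{n_0+n_1}}$ are fixed by $A^{1/2}$ and $A'^{1/2}$, respectively. So

$$r=\|A^{1/2}A'^{1/2}\|^2\ge\Big(\int\sqrt{\pi_{n_1}(u)\,\pi_{n_0+n_1}(u)}\,du\Big)^2.$$

Evaluating this beta integral gives the lower bound in (7). The upper bound holds because $r=r_e(K)\le\lambda<1$, by Proposition 2.

We turn to (b), and begin with the binary chain. From the state $u$, it moves to $u'\sim\mathrm N\big((s-n/2)/W,\,1/W\big)$, where $W$ is a sum of $n$ independent $\mathrm{PG}(1,u)$ variables. Substituting $x=\sqrt{u^2+2t}$ in $\mathrm EW^{-1}=\int_0^\infty\mathrm Ee^{-tW}dt$ gives

$$\mathrm EW^{-1}=\int_{|u|}^\infty x\Big\{\frac{\cosh(u/2)}{\cosh(x/2)}\Big\}^ndx\le(1+e^{-|u|})^n\Big(\frac{2|u|}n+\frac4{n^2}\Big)\le\frac{2|u|}n+C\,.$$

Since $|2s/n-1|<1$, there is $\nu<1$ such that

$$\mathrm E|u'|\le|s-n/2|\,\mathrm EW^{-1}+(\mathrm EW^{-1})^{1/2}\le\nu|u|+C\,. \tag{17}$$

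After $O(\log(2+|u|))$ steps, the chain therefore lies in a fixed bounded set with probability at least $7/8$. By Proposition 2, a fixed number of further steps brings the total variation distance to at most $1/4$.

For three categories, the upper bound on $\tau$ follows from Proposition 2. For the lower bound, start at $(R,R)$ and count single updates, two per iteration. Let $d_k$ be the value of $|\beta_1-\beta_2|$ after $k$ updates, and let $\sigma$ be the first $k$ at which a coordinate is negative. Since $0\le\ell(x)-x\le\log2$ for $x\ge0$, inequality (17) gives

$$\mathrm E[d_{k+1}\,|\,\text{past}]\le\nu d_k+C\quad\text{on }\{k<\sigma\}.$$

As $d_0=0$, induction yields $\mathrm E[d_k;\,k\le\sigma]\le C_2$, with $C_2$ independent of $k$ and $R$. Update $k+1$ changes only one coordinate, so it moves the state by at most $d_k+d_{k+1}$. The expected length of the path up to update $\min(2m,\sigma)$ is thus at most $4C_2m$.

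If $m\le R/(32C_2)$, this length is less than $R/2$ with probability at least $3/4$. In that event $\sigma>2m$, and both coordinates of $\beta^{(m)}$ exceed $R/2$. For large $R$, this region has posterior probability less than $1/4$. Hence $\tau((R,R))>R/(32C_2)$. □

**Remark 2.** In a three-category one-way model with several groups, $K$ is the tensor product of the operators of the groups. The functions of any one group form a reducing subspace, so $\sigma_e(K)$ contains the interval of Theorem 3 for each group.

## 4. Discussion

Choi and Román (2017) observed that their argument depends on the special structure of the one-way design. Theorem 1 shows what that structure does. It can be dropped when $\beta$ is drawn all at once, but for coordinatewise updates it is necessary that the columns of $X$ have disjoint supports. Even orthogonality of the columns is not enough. Theorems 2 and 3 show that the restriction to two response categories cannot be removed for the baseline-category sampler, even within the one-way model. In all the negative cases, methods that estimate the convergence rate from traces of powers of $K$ are unavailable, although the chains are geometrically ergodic.

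The bound on $r_e(K)$ supplied by Lemma 2 may be very small, and we do not claim that every non-compact sampler mixes slowly. Proposition 1 and (7) show that some of them do. We have determined the essential spectrum exactly only for one group and three categories, and it would be interesting to describe it for general designs. Our lower bounds on the number of updates concern a fixed cycle of linear blocks. They do not cover blocks that depend on the current state, or nonlinear reparametrizations.

## Appendix A: Remaining proofs

*Proof of Lemma 1.* We have $\mathrm EW\le\min\{1/4,\,1/(2|z|)\}$, which gives the first claim in (a). For $|x|\le1/2$ we have $-\log(1-x)-x\le x^2$. So (2) implies, for $|t|\le a_1/2$,

$$\log\mathrm Ee^{t(W-\mathrm EW)}\le t^2\sum_ka_k^{-2}\le t^2\,\mathrm EW/a_1\,.$$

The value $t=1+|z|$ is at most $a_1/2=(\pi^2+z^2)/4$, and it yields $\log\mathrm Ee^{tW}\le\frac32t\,\mathrm EW\le9/8$.

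For (b), take $t=\pm\epsilon z^2/8$ and use $\mathrm EW/a_1\le|z|^{-3}$. Chernoff's bound gives

$$\Pr\big(|z|\,|W-\mathrm EW|>\epsilon/2\big)\le2\exp\{-\epsilon^2|z|/16+\epsilon^2|z|/64\}.$$

Since $|z|\,\mathrm EW\to1/2$ as $|z|\to\infty$, the claim follows. □

*Proof of Corollary 1.* (a) Suppose that each row is supported in one block. Let $v$ be elementary, and write $v=\sum_bv_b$ with $v_b\in V_b$. A row orthogonal to $v$ is orthogonal to every $v_b$, so every $v_b$ is a multiple of $v$. Hence $v$ lies in a block, and Theorem 1(b) applies.

Conversely, suppose that $K$ is trace-class, so that every elementary direction lies in a block. Let $j$ and $k$ be coordinates in different blocks, with unit vectors $e_j$ and $e_k$. Suppose that $x_{ij}x_{ik}\ne0$ for some $i$. The vector $\beta=x_{ik}e_j-x_{ij}e_k$ is orthogonal to $x_i$. By (11), it is a sum of elementary directions that are all orthogonal to $x_i$. Those lying in the block of $j$ add up to $x_{ik}e_j$. So $x_{ij}x_{ik}=0$, a contradiction.

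(b) Each set $I$ of $p-1$ row indices determines an elementary direction $v_I$, which is orthogonal to exactly those rows. We use the interpolation polynomials of Chung and Yao (1977). The polynomial $P_I(\beta)=\prod_{i\notin I}x_i^T\beta$ is homogeneous of degree $N-p+1$. It is nonzero at $v_I$ and vanishes at $v_{I'}$ for every $I'\ne I$.

For a subspace $V$, the polynomials $P_I$ with $v_I\in V$ therefore have linearly independent restrictions to $V$. If $\dim V\le d$, there are at most $\binom{N-p+d}{d-1}$ of them. By Theorem 1(a), the blocks must contain all the $v_I$, so

$$B\ge\binom N{p-1}\Big/\binom{N-p+d}{d-1}=\prod_{k=0}^{p-d-1}\frac{N-k}{p-1-k}\ge\Big(\frac N{p-1}\Big)^{p-d}.$$

For the second assertion, take as blocks the null spaces of all sets of $p-d$ rows. Every $v_I$ lies in one of them, and they span $\mathbb R^p$ by (11).

(c) The claim is invariant under linear reparametrization. Write the logit of cell $(i,j)$ as $\alpha_i-\alpha'_j$, with $\alpha_1=0$. Let $I$ be a nonempty subset of $\{2,\dots,a\}$, and let $I'$ be a nonempty proper subset of $\{1,\dots,a'\}$. The parameters whose logits vanish on both $I\times I'$ and $I^c\times I'^c$ form a line. This line is spanned by the vector in which $\alpha$ and $\alpha'$ are the indicators of $I$ and $I'$, so that vector is elementary.

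We obtain $(2^{a-1}-1)(2^{a'}-2)\ge2^{p-2}$ distinct elementary directions in $\{0,1\}^p$. A subspace of dimension at most $d$ projects injectively onto some set of at most $d$ coordinates, so it contains at most $2^d$ points of $\{0,1\}^p$. Theorem 1(a) now gives $2^dB\ge2^{p-2}$. □

*Proof of Proposition 1.* Write $K=K_1K_2$, where $K_1$ updates the intercept and $K_2$ the contrasts. Both are positive self-adjoint operators. As in the proof of Theorem 3, $r_e(K)=\|K_1^{1/2}K_2^{1/2}\|_e^2$.

Under the posterior, $\eta_0,\dots,\eta_q$ are independent standard logistic variables. Put $\bar\eta=q^{-1}\sum_{j=1}^q\eta_j$ and $\varphi_t(x)=t^{-1/2}e^{x/2}I_{[t,2t]}(x)$, and define

$$f_t=\varphi_t(\eta_0-\bar\eta),\qquad \tilde f_t=\varphi_t(\eta_0)\,.$$

The function $f_t$ depends only on the contrasts, so $K_1$ fixes it. Similarly, $K_2$ fixes $\tilde f_t$. Hence $\langle f_t,K_1^{1/2}K_2^{1/2}\tilde f_t\rangle=\langle f_t,\tilde f_t\rangle$.

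The logistic density is at most $e^{-x}$ and is asymptotic to $e^{-x}$ as $x\to\infty$. Conditioning on $\bar\eta$ and using dominated convergence, we find that, as $t\to\infty$,

$$\|\tilde f_t\|^2\to1,\qquad\|f_t\|^2\to\mathrm Ee^{-\bar\eta},\qquad\langle f_t,\tilde f_t\rangle\to\mathrm Ee^{-\bar\eta/2}.$$

Since $\tilde f_t\to0$ weakly, it follows that $r_e(K)\ge(\mathrm Ee^{-\bar\eta/2})^2/\mathrm Ee^{-\bar\eta}$. For $0<|s|<1$ we have $\mathrm Ee^{s\eta_j}=\pi s/\sin(\pi s)$. With $x=\pi/(2q)$, the ratio therefore equals

$$\Big\{\Big(\frac x{\sin x}\Big)^2\,\frac{\sin2x}{2x}\Big\}^q=(x\cot x)^q.\qquad\square$$

## References

Arnaudon, M., Thalmaier, A. and Wang, F.-Y. (2006). Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bulletin des Sciences Mathématiques*, **130** 223–233.

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *The Annals of Probability*, **27** 1903–1921.

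Chakraborty, S. and Khare, K. (2019). Consistent estimation of the spectrum of trace class data augmentation algorithms. *Bernoulli*, **25** 3832–3863.

Choi, H. M. and Hobert, J. P. (2013). The Polya-Gamma Gibbs sampler for Bayesian logistic regression is uniformly ergodic. *Electronic Journal of Statistics*, **7** 2054–2064.

Choi, H. M. and Román, J. C. (2017). Analysis of Polya-Gamma Gibbs sampler for Bayesian logistic analysis of variance. *Electronic Journal of Statistics*, **11** 326–337.

Chung, K. C. and Yao, T. H. (1977). On lattices admitting unique Lagrange interpolations. *SIAM Journal on Numerical Analysis*, **14** 735–743.

Davis, B. and Hobert, J. P. (2021). Approximating the spectral gap of the Pólya-Gamma Gibbs sampler. arXiv:2104.13419.

Holmes, C. C. and Held, L. (2006). Bayesian auxiliary variable models for binary and multinomial regression. *Bayesian Analysis*, **1** 145–168.

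Last, Y. and Simon, B. (2006). The essential spectrum of Schrödinger, Jacobi, and CMV operators. *Journal d'Analyse Mathématique*, **98** 183–220.

Mak, X. and Hobert, J. P. (2026). Extensions of the solidarity principle of the spectral gap for Gibbs samplers to their blocked and collapsed variants. arXiv:2601.06745.

Papaspiliopoulos, O. and Roberts, G. (2008). Stability of the Gibbs sampler for Bayesian hierarchical models. *The Annals of Statistics*, **36** 95–117.

Polson, N. G., Scott, J. G. and Windle, J. (2013). Bayesian inference for logistic models using Polya-Gamma latent variables. *Journal of the American Statistical Association*, **108** 1339–1349. Technical supplement in arXiv:1205.0310.

Qin, Q., Hobert, J. P. and Khare, K. (2019). Estimating the spectral gap of a trace-class Markov operator. *Electronic Journal of Statistics*, **13** 1790–1822.

Rajaratnam, B., Sparks, D., Khare, K. and Zhang, L. (2019). Uncertainty quantification for modern high-dimensional regression via scalable Bayesian methods. *Journal of Computational and Graphical Statistics*, **28** 174–184.

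Rockafellar, R. T. (1969). The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications* (R. C. Bose and T. A. Dowling, eds.) 104–127. University of North Carolina Press.

Wang, X. and Roy, V. (2018). Geometric ergodicity of Pólya-Gamma Gibbs sampler for Bayesian logistic regression with a flat prior. *Electronic Journal of Statistics*, **12** 3295–3311.
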